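# Uniqueness and Multiplicity of Nash Equilibria in Regime-Switching Reinsurance Games with Non-Exponential Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two insurers buy reinsurance at expected-value premiums in a regime-switching jump model with piecewise constant coefficients and no interest. Insurer $k$ maximizes the expected utility of its terminal surplus minus $\kappa_k\in(0,1]$ times that of its rival. The utilities are arbitrary, except that absolute risk aversion is bounded above and away from zero. We compare proportional treaties with excess-of-loss treaties of bounded retention. The open-loop Nash equilibrium is unique for all data if and only if the treaty is excess-of-loss and $\kappa_1=\kappa_2=1$. In that case an equilibrium exists on every horizon, and a Markov chain recursion for the marginal utilities converges to it at first order. For fixed data these conclusions persist for weights close to one. For every other choice of treaty and weights we construct a game with two equilibria.

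**Key Words.** Non-zero-sum game, excess-of-loss reinsurance, proportional reinsurance, relative performance, regime switching, Markov chain approximation.

## 1. Introduction

An insurer that wants to shed part of its claims usually chooses between two contracts. Under a proportional treaty it keeps a fraction of each claim. Under an excess-of-loss treaty it keeps each claim up to a retention level. For an insurer acting alone, the comparison goes back to Arrow (1963), who showed that the second contract is optimal at expected-value premiums.

Insurers also compare themselves with their competitors. Espinosa and Touzi (2015) studied investors with such relative concerns, and Bensoussan, Siu, Yam and Yang (2014) applied the criterion to reinsurance. Explicit equilibria in this literature rest on special preferences, most often exponential ones; see Lacker and Zariphopoulou (2019) and Hu and Kong (2026).

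General utilities can be handled when all agents trade the same risks, since each can then hedge the others' wealth. Bäuerle and Göll (2023) do this in a general semimartingale market. That argument is unavailable in reinsurance, where each company controls only its own claims. With unequal access to risks, an equilibrium can fail to exist even for exponential utilities (Frei and dos Reis, 2011). Souganidis and Zariphopoulou (2026) allow general utilities in a portfolio game, but pass to a mean field limit because the finite-player system is intractable. Games on the difference of two surpluses have been analyzed in the zero-sum case by Taksar and Zeng (2011) and Enzi and Thonhauser (2025).

Bui, Cheng, Jin and Yin (2018) formulate a non-zero-sum game with jumps, regime switching and general concave utilities, and they treat the two treaties in parallel. Their value functions refer to an equilibrium whose existence is assumed, and are approximated by the method of Kushner and Dupuis (2001). Their formulation suggests a question: *does the game determine its equilibrium, and does the answer depend on the treaty?*

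We answer this question for the insurance part of their game. Strategies are stochastic processes, so equilibria are open-loop. Premiums follow the expected value principle, excess-of-loss retentions are bounded, and there is no interest. The insurance coefficients depend on the regime and, piecewise constantly, on time, but not on a market index. Absolute risk aversions are bounded above and away from zero. For weights $\kappa_1,\kappa_2\in(0,1]$ on the rival's surplus, the number of equilibria is as follows.

| Treaty | $\kappa_1=\kappa_2=1$ | $\kappa_1\kappa_2<1$ |
|---|---|---|
| Excess-of-loss | exactly one, for all data | at least two, for some data |
| Proportional | at least two, for some data | at least two, for some data |

There are three contributions. First, we prove existence and uniqueness with no restriction on the horizon, the claim rates or the distance from exponential utility. For fixed data, the result extends to weights near one. For weights equal to one, it survives the addition of a stock with a positive risk premium and a common position limit. We know of no earlier theorem of this kind for a dynamic non-zero-sum reinsurance game with general utilities. Second, the proof gives an algorithm with error $O(\delta)$ in the time step $\delta$. At each node it solves two scalar monotone equations, and it never searches a payoff matrix. Third, the examples show that neither the treaty nor the weights can be changed. In particular, uniqueness is guaranteed under the strongest rivalry and can be lost under any weaker positive rivalry.

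The treaty matters for the following reason. A richer insurer may retain more. Under an excess-of-loss treaty it is nevertheless still richer after any claim, whereas under a proportional treaty a large claim can reverse the order. When $\kappa_1=\kappa_2=1$ the state is one-dimensional, and preservation of order keeps both marginal utilities monotone. The main difficulty is to show that their slopes neither vanish nor explode in finite time. This is done in Lemma 4.1.

Some of the tools are familiar. Describing optimal strategies through marginal utility is standard; see Horst et al. (2014). Our marginal utility functions are decoupling fields, and the passage from gradient bounds to global solvability follows Delarue (2002) and Ma, Wu, Zhang and Zhang (2015). We do not impose the monotonicity hypotheses of the continuation method for forward–backward systems with jumps (see Feng and Garry, 2026). The gradient bound is an invariant-region argument in the spirit of Chueh, Conley and Smoller (1977), with a region particular to this game.

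Section 2 sets up the game and Section 3 describes the algorithm. Section 4 proves convergence, existence and uniqueness. Section 5 constructs games with two equilibria, and Section 6 records what remains open.

## 2. Formulation

Throughout, $\{k,l\}=\{1,2\}$, $e_k$ is the $k$th unit vector of $\mathbb R^2$, and $\|\cdot\|$ is the supremum norm. The constant $C$ may change from line to line.

### 2.1 Insurance Models

The horizon $T$ is an integer, and the intervals $(n-1,n]$ are called *seasons*. All coefficients are constant in time on each season. A deterministic time change brings any finite-horizon model with piecewise constant coefficients to this form.

The regime $\alpha$ is a Markov chain on a finite set $\mathcal M$ with rates $q_{ij}(t)$. Given $\alpha$, the claims of the two insurers form independent Poisson measures $N_k(dt,dy)$ with intensities $\nu_k(t,\alpha(t-),dy)\,dt$. Each $\nu_k(t,i,\cdot)$ is a finite measure on $(0,\infty)$ with finite mean, and may be zero.

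The filtration is the augmented natural one, and $\mathbb E_t$ denotes conditional expectation. Claims and regime switches are called *events*, and $N(t)$ counts the events up to time $t$. The total event rate is bounded by a constant $\Lambda$, so the increments of $N$ have bounded conditional exponential moments of every order.

### 2.2 Proportional and Excess-of-Loss Reinsurance

A strategy of insurer $k$ is a predictable process $a_k$. Of a claim $y$, the insurer keeps $f(y,a_k)$.

- **Proportional treaty.** Here $f(y,a)=ay$ with $a\in[0,1]$. For this treaty we assume bounded claims.
- **Excess-of-loss treaty.** Here $f(y,a)=y\wedge a$, and retentions are bounded by a constant $\bar a$. Retentions above the largest possible claim are redundant, so we require $0\le a\le\bar a_k(t,i):=\bar a\wedge\sup\operatorname{supp}\nu_k(t,i,\cdot)$. We set $\bar a_k=0$ when $\nu_k=0$.

With income $c_k(t,i)$ and loading $\theta_k(t,i)\ge0$, the surplus satisfies

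$$
dX_k=\Big[c_k-(1+\theta_k)\int\big(y-f(y,a_k)\big)\nu_k(dy)\Big]dt-\int f(y,a_k)\,N_k(dt,dy).\tag{2.1}
$$

Strategies that produce the same surplus process are identified.

### 2.3 Nash Equilibrium

The following assumption is in force throughout.

**(A)** $U_k\in C^2(\mathbb R)$, $U_k'>0$, and $\eta^{-1}\le -U_k''/U_k'\le\eta$ for some $\eta\ge1$.

The payoff of insurer $k$ is

$$
J_k(a_1,a_2)=\mathbb E\,U_k\big(X_k(T)-\kappa_kX_l(T)\big),\qquad \kappa_k\in(0,1].
$$

It is finite, because $U_k$ grows at most exponentially and $|X(T)|\le C(1+N(T))$. A pair of strategies is an *equilibrium* if each maximizes its owner's payoff while the other process is held fixed. By the *data* we mean everything except the treaty type and the weights.

Put

$$
w_k(x)=U_k'(x_k-\kappa_kx_l),\qquad M_k(t)=\mathbb E_t\,w_k(X(T)),
$$

and take $M_k$ càdlàg. Suppose insurer $k$ changes $a_k$ to $a_k'$, and write $u(s,y)=f(y,a_k(s))-f(y,a_k'(s))$. Its terminal surplus then changes by

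$$
G=\int_0^T\!\!\int u\,\big[N_k(ds,dy)-(1+\theta_k)\nu_k(dy)\,ds\big].
$$

By optional projection, the first-order gain is

$$
\mathbb E[M_k(T)G]=\mathbb E\int_0^T\!\!\int u\,\big[M_k(s)N_k(ds,dy)-(1+\theta_k)M_k(s-)\nu_k(dy)\,ds\big].\tag{2.2}
$$

**Lemma 2.1.** *If (2.2) is nonpositive for both insurers and all deviations, the pair is an equilibrium. The converse holds when the retained amounts are linear in the strategies.*

**Proof.** By concavity, the gain from a deviation is at most (2.2). For the converse, differentiate the payoff along the segment from $a_k$ to $a_k'$. $\square$

## 3. Numerical Algorithm

In this section and the next, the treaty is excess-of-loss. A *field* is a pair $p=(p_1,p_2)$ of positive functions on $\mathbb R^2\times\mathcal M$, to be thought of as marginal utilities. We write $v_k=-\log p_k$.

**Definition 3.1.** A field is *$L$-regular* if, for both $k$, the function $v_k$ is $L$-Lipschitz in $x$ and $\partial_kv_k\ge1/L$ almost everywhere.

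Fix a season. A field determines the retentions

$$
a_k[p](x,i)=\sup\big\{a\in[0,\bar a_k]:\ p_k(x-ae_k,i)\le(1+\theta_k)\,p_k(x,i)\big\}.\tag{3.1}
$$

If $p$ is $L$-regular, then $a\mapsto v_k(x,i)-v_k(x-ae_k,i)$ is continuous and increases at rate at least $1/L$. Hence the inequality in (3.1) is an equality at $a=a_k[p]$ whenever $a_k[p]<\bar a_k$. For the same reason, every other field $\tilde p$ satisfies

$$
\|a_k[p]-a_k[\tilde p]\|\le2L\,\|\log p-\log\tilde p\|.\tag{3.2}
$$

Taking $\tilde p$ to be a translate of $p$ shows that $a_k[p]$ is $2L^2$-Lipschitz in $x$.

Let $\mu(x,i)\in\mathbb R^2$ be the drift in (2.1) under these retentions. Let $\nu(d\zeta)$ be the rate measure of all events in regime $i$, and let $(x,i)^\zeta$ be the state after the event $\zeta$. Thus a claim $y$ of insurer $j$ leads to $(x-(y\wedge a_j[p](x,i))e_j,\,i)$, and a switch to $i'$ leads to $(x,i')$. Define

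$$
(\mathcal T_\delta p)_k\big(x-\delta\mu(x,i),i\big)=p_k(x,i)+\delta\int\big[p_k((x,i)^\zeta)-p_k(x,i)\big]\nu(d\zeta).\tag{3.3}
$$

We regard this step as defined when $p$ is regular, $\delta\Lambda\le1/2$, and $\delta\mu$ has Lipschitz constant at most $1/2$. The map $x\mapsto x-\delta\mu(x,i)$ is then a bi-Lipschitz bijection.

Formula (3.3) is a one-step expectation for a Markov chain that first moves from $x-\delta\mu$ to $x$ and then undergoes the event $\zeta$ with probability $\delta\nu(d\zeta)$. Parametrizing the step by its intermediate point is the endogenous grid device of Carroll (2006).

Let $1/\delta$ be an integer. The algorithm is as follows.

1. Set $p^\delta(T)=w$.
2. For $t=T,T-\delta,\dots,\delta$, set $p^\delta(t-\delta)=\mathcal T_\delta p^\delta(t)$, using the coefficients on $(t-\delta,t]$.
3. For $s\in(t-\delta,t]$, set $p^\delta(s)=p^\delta(t)$ and $a^\delta(s)=a[p^\delta(t)]$.

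**Lemma 3.2.** *There is $B\ge1+\max_k\|\theta_k\|$, depending only on the data, such that every iterate that is defined satisfies*

$$
B^{-1}\le\rho_k:=\frac{p_k((x,i)^\zeta)}{p_k(x,i)}\le B.
$$

**Proof.** The function $\log w_k$ is $2\eta$-Lipschitz, and the drifts and retained claims are bounded in terms of the data. So one step increases $\|\log(p_k/w_k)\|$ by at most $C\delta$. This norm therefore stays below $CT$, which gives the bound. $\square$

The constant $B$ does not depend on the regularity constant of the iterates. This is essential below.

## 4. Convergence of Numerical Approximation

### 4.1 Uniform Regularity of the Approximation Sequences

**Lemma 4.1.** *There are $\kappa_0<1$, $\delta_0>0$ and $L$, depending only on the data, with the following property. If $\kappa_1,\kappa_2\in[\kappa_0,1]$ and $\delta\le\delta_0$, then all iterates are defined and $L$-regular.*

**Proof.** *Step 1: the region.* Put

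$$
A_0=1,\qquad A_k=\partial_kv_k,\qquad D_k=(\partial_1+\partial_2)v_k,\qquad H_m=\frac{A_m^3}{A_0A_1A_2}\quad(m=0,1,2).
$$

Let $\mathcal C(K,d)$ be the set of fields with $v_k$ Lipschitz and with $A_k>0$, $H_m\le K$ and $|D_k|\le d$ almost everywhere. Since $A_k^3=H_k^2H_l$ and $A_k^{-3}=H_0^2H_l$, such a field has $1/K\le A_k\le K$. If $d\le1$, it is $3K$-regular. By (A), $w\in\mathcal C(\eta^3,\eta(1-\kappa_0))$. Set

$$
\bar K=\eta^3e^{(3B^3\Lambda+1)T},\qquad L=3\bar K.
$$

Let $p\in\mathcal C(K,d)$ be an iterate, with $K\le\bar K$ and $d\le1$. Constants in $O(\cdot)$ depend only on $L$ and the data. A prime denotes evaluation at $(x,i)^\zeta$. A hat denotes the corresponding quantity for $\mathcal T_\delta p$, evaluated at $(x-\delta\mu,i)$.

*Step 2: the gradient after one step.* Write $a_j=a_j[p]$. The map $x\mapsto x-(y\wedge a_j)e_j$ is Lipschitz and changes only the $j$th coordinate. That coordinate becomes the larger of $x_j-(y\wedge\bar a_j)$ and the value at which $v_j$ has dropped by $\log(1+\theta_j)$. It therefore increases in $x_j$ with slope between $L^{-2}$ and $L^2$. Preimages of null sets are thus null, and the chain rule holds for almost every $(x,\zeta)$.

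Call $\zeta$ *active* if it is a claim $y$ of an insurer $j$ with $a_j<y\wedge\bar a_j$. For an active event, differentiation of $v_j'=v_j-\log(1+\theta_j)$ gives

$$
\gamma:=\nabla(y\wedge a_j)=\frac{(\nabla v_j)'-\nabla v_j}{A_j'}.
$$

For all other claims this gradient vanishes almost everywhere. We put $\gamma=0$ for those claims and for switches. Then $\nabla\mu_j$ is the integral of $(1+\theta_j)\gamma$ over the claims of insurer $j$.

By (3.3), $\hat v_k=v_k-\log\big(1+\delta\int(\rho_k-1)\,d\nu\big)$, which is Lipschitz. Differentiating gives

$$
\widehat{\nabla v_k}=\nabla v_k+\delta\int\Big\{\rho_k\big[(\nabla v_k)'-(\partial_jv_k)'\gamma-\nabla v_k\big]+\rho_0\,(\partial_jv_k)\,\gamma\Big\}d\nu+O(\delta^2),\tag{4.1}
$$

where $\rho_0=1+\theta_j$ for a claim of insurer $j$ and $\rho_0=1$ for a switch. Since $\gamma_1+\gamma_2=O(d)$, adding the two components yields

$$
|\hat D_k|\le d+O(\delta d+\delta^2).\tag{4.2}
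$$

Put $r_0=A_j/A_j'$ for active events and $r_0=1$ otherwise, and put $r_k=r_0A_k'/A_k$. For an active event we have $\gamma_j=1-r_0$. If $k\ne j$, we also have $\gamma_k=-(1-r_0)+O(d)$ and $\partial_jv_k=-A_k+O(d)$. In all cases, therefore,

$$
(\partial_jv_k)\gamma_k=A_k(1-r_0)+O(d),\qquad(\partial_jv_k)'\gamma_k=A_k'(1-r_0)+O(d).
$$

The $k$th component of (4.1) becomes

$$
\frac{\hat A_k}{A_k}=1+\delta\int\big[\rho_k(r_k-1)-\rho_0(r_0-1)\big]d\nu+O(\delta d+\delta^2).
$$

In particular $\hat A_k>0$ for small $\delta$. For $\{m,n,o\}=\{0,1,2\}$ we obtain the symmetric formula

$$
\log\frac{\hat H_m}{H_m}=\delta\int\big[2\rho_m(r_m-1)-\rho_n(r_n-1)-\rho_o(r_o-1)\big]d\nu+O(\delta d+\delta^2).\tag{4.3}
$$

*Step 3: a bound independent of $K$.* The numbers $r_0,r_1,r_2$ are positive, and **at least one of them equals $1$**. Indeed, $r_j=1$ for an active claim of insurer $j$, and $r_0=1$ for every other event. Moreover,

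$$
\frac{H_m'}{H_m}=\frac{r_m^2}{r_nr_o}.
$$

Where $H_m<K/2$, formula (4.3) gives $\hat H_m\le K$ for small $\delta$. Where $H_m\ge K/2$, the bound $H_m'\le K$ gives $r_m^2\le2r_nr_o$. If $r_m=1$, the integrand in (4.3) is at most $2B$. Otherwise we may suppose that $r_n=1$. Then $r_o\ge r_m^2/2$, and by Lemma 3.2 the integrand is at most

$$
2Br_m-\frac{r_m^2}{2B}+B\le3B^3.
$$

*Step 4: induction.* By (4.2) and Step 3, there is $C_L\ge1$ such that $\mathcal T_\delta p\in\mathcal C(\hat K,\hat d)$, where

$$
\hat K=K\exp\big\{3B^3\Lambda\delta+C_L\delta(d+\delta)\big\},\qquad\hat d=d+C_L\delta(d+\delta).
$$

Choose $\kappa_0$ and decrease $\delta_0$ so that $(\eta(1-\kappa_0)+\delta_0)e^{C_LT}\le1/C_L$. Then $d+\delta\le1/C_L$ and $K\le\bar K$ throughout the $T/\delta$ steps. $\square$

For the rest of this section, $\kappa_1,\kappa_2\in[\kappa_0,1]$ and $\delta\le\delta_0$.

### 4.2 Convergence of the Marginal Utilities

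**Lemma 4.2.** *Consider a pair of strategies started at any time and state. Suppose that $|a_k(s)-a_k^\delta(s,X(s-),\alpha(s-))|\le\varepsilon(s)$ almost everywhere for both $k$, with $\varepsilon$ deterministic. Then*

$$
\big|\log M_k(t)-\log p_k^\delta(t,X(t),\alpha(t))\big|\le C\delta+C\int_t^T\varepsilon(s)\,ds.
$$

**Proof.** We may assume that $\varepsilon\le\bar a$. Consider a grid interval $[t,t+\delta]$. Write $p=p^\delta(t+\delta)$, $\alpha(t)=i$, $X(t)=x-\delta\mu(x,i)$ and $\bar\varepsilon=\int_t^{t+\delta}\varepsilon$. Up to the first event, the retentions are within $\varepsilon(s)+C\delta$ of $a[p](x,i)$. There are three cases.

- No event occurs. This has probability $1-\delta\int d\nu+O(\delta^2)$, and then $X(t+\delta)=x+O(\delta^2+\bar\varepsilon)$.
- Exactly one event occurs. Its time and type have the subprobability law $(1+O(\delta))\,ds\,\nu(d\zeta)$. The final state is within $O(\delta+\varepsilon(s))$ of $(x,i)^\zeta$.
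- At least two events occur. Since $n$ events change $\log p_k$ by at most $C(1+n)$, this case contributes $O(\delta^2)p_k(x,i)$ to the expectation.

Comparison with (3.3) gives

$$
\mathbb E_t\,p_k(X(t+\delta),\alpha(t+\delta))=p_k^\delta(t,X(t),i)\,e^{O(\delta^2+\bar\varepsilon)}.
$$

Iterate this estimate. An initial partial interval adds $O(\delta)$. $\square$

**Theorem 4.3.** *There are $L$-regular fields $p^*(t)$, with $\log p^*$ Lipschitz in $t$, such that $p^*$ and $a^*(t):=a[p^*(t)]$ satisfy*

$$
\|\log p^\delta-\log p^*\|+\|a^\delta-a^*\|\le C\delta.
$$

*If a pair of strategies is within a deterministic $\varepsilon(s)$ of $a^*(s,X(s-),\alpha(s-))$ almost everywhere, then almost surely, for all $t$,*

$$
\big|\log M_k(t)-\log p_k^*(t,X(t),\alpha(t))\big|\le C\int_t^T\varepsilon(s)\,ds.\tag{4.4}
$$

**Proof.** The feedbacks $a^\delta$ are Lipschitz in $x$, so they generate strategies from every initial point. Let $\beta(t)=\|\log p^\delta(t)-\log p^{\delta'}(t)\|$, which is bounded by the proof of Lemma 3.2.

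Start the feedback $a^{\delta'}$ at $(t,x,i)$. Apply Lemma 4.2 once with step $\delta'$ and $\varepsilon=0$. Apply it again with step $\delta$ and $\varepsilon=2L\beta$, as (3.2) permits. Subtraction gives

$$
\beta(t)\le C(\delta+\delta')+C\int_t^T\beta(s)\,ds.
$$

Gronwall's inequality yields the limit and the rate. Regularity passes to the limit. Each step changes $\log p^\delta$ by $O(\delta)$, so $\log p^*$ is Lipschitz in $t$. Letting $\delta\to0$ in Lemma 4.2 gives (4.4) for each $t$, and right continuity gives it for all $t$ at once. $\square$

### 4.3 Existence and Uniqueness of the Equilibrium

Excess-of-loss treaties do not form a convex class, and the derivative of the payoff can vanish at the top of the claim distribution. The next lemma therefore uses small finite deviations.

**Lemma 4.4.** *Suppose that, in an equilibrium, the left side of (4.4) is almost surely at most a constant $\beta$ throughout a time interval $I$. Then $|a_k(s)-a_k^*(s,X(s-),\alpha(s-))|\le2L\beta$ almost everywhere on $I\times\Omega$.*

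**Proof.** Suppose not. Then there are $g>2L\beta$ and a predictable set $\Gamma$ of positive measure, over the interior of $I$, on which either $a_k>a_k^*+g$ throughout or $a_k<a_k^*-g$ throughout. Shrink $\Gamma$ so that $X(s-)$ and $N(s-)$ are bounded on it. Let $0<\tau<(g-2L\beta)/2$.

In the first case, lower $a_k$ by $\tau$ on $\Gamma$. Then $u\ge0$. At any claim with $u>0$, the amount retained in equilibrium exceeds $a_k^*+g-\tau$. Since $a_k^*<\bar a_k$, equality holds in (3.1), and regularity gives

$$
M_k(s)\ge e^{(g-\tau)/L-2\beta}(1+\theta_k)M_k(s-).
$$

In the second case, raise $a_k$ by $\tau$ on $\Gamma$. Then $u\le0$, and at any claim with $u<0$,

$$
M_k(s)\le e^{2\beta-g/L}(1+\theta_k)M_k(s-).
$$

In both cases (2.2) is at least $c\,m_\tau$, where $c>0$ does not depend on $\tau$ and

$$
m_\tau=\mathbb E\int_0^T\!\!\int|u|\,\nu_k(dy)\,ds.
$$

We have $m_\tau>0$, because the lower of the two retentions lies below $\sup\operatorname{supp}\nu_k$.

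By (A), the Taylor remainder of the utility is at most $\eta\,w_k(X(T))e^{\eta|G|}G^2$. Use the two bounds

$$
|G|\le C\tau(1+N(T)),\qquad|G|\le\int_0^T\!\!\int|u|\,\big[N_k(ds,dy)+(1+\theta_k)\nu_k(dy)\,ds\big].
$$

The optional projection of $w_k(X(T))e^{CN(T)}$ is bounded on $\Gamma$. Hence the expected remainder is at most $C\tau m_\tau$. The deviation gains at least $(c-C\tau)m_\tau$, which is positive for small $\tau$. This is a contradiction. $\square$

**Theorem 4.5.** *Assume (A), let the treaty be excess-of-loss, and let $\kappa_1,\kappa_2\in[\kappa_0,1]$, where $\kappa_0<1$ is the data-dependent constant of Lemma 4.1. From every initial state the game has exactly one equilibrium, namely*

$$
a_k(t)=a_k^*(t,X(t-),\alpha(t-)).
$$

*The strategies generated by $a^\delta$ have payoffs within $C\delta$ of the equilibrium payoffs, and neither insurer can gain more than $C\delta$ by deviating from them.*

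**Proof.** For the stated pair, (4.4) gives $M_k(t)=p_k^*(t,X(t),\alpha(t))$. Suppressing time and regime, (2.2) becomes

$$
\mathbb E\int_0^T\!\!\int u\,\Big[p_k^*\big(X(s-)-(y\wedge a_k^*)e_k\big)-(1+\theta_k)p_k^*(X(s-))\Big]\nu_k(dy)\,ds.
$$

The bracket is nonpositive by (3.1). If $u<0$, then $a_k^*<y\wedge\bar a_k$ and the bracket vanishes. By Lemma 2.1, the pair is an equilibrium.

Now take any equilibrium. Let $\varepsilon(t)$ be the essential supremum of $\max_k|a_k(s)-a_k^*(s,X(s-),\alpha(s-))|$ over $(t,T]\times\Omega$. This function is monotone, so it has only countably many jumps and bounds the error at almost every time. By (4.4) and Lemma 4.4,

$$
\varepsilon(t)\le C\int_t^T\varepsilon(s)\,ds.
$$

Hence $\varepsilon=0$.

Finally, let $X^\delta$ and $X^*$ be the surpluses generated by $a^\delta$ and $a^*$. Gronwall's inequality between events and the Lipschitz bound at events give $|X^\delta(T)-X^*(T)|\le C^{1+N(T)}\delta$. Thus replacing either equilibrium strategy by its approximation changes each payoff by $O(\delta)$, uniformly in the other insurer's strategy. The last two assertions follow. $\square$

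**Remark 4.6.** The state can also be discretized. On $h\mathbb Z^2$, set $\tilde p(T)=w$ and

$$
\tilde p_k(t-\delta,x,i)=\Big(1-\delta\int d\nu\Big)\tilde p_k(t,x+\delta\mu,i)+\delta\int\tilde p_k(t,(x,i)^\zeta)\,\nu(d\zeta).
$$

Here the retentions are $a[\tilde p(t)]$, and values off the lattice are read at a nearest lattice point. For fixed retentions the step is linear and positive. So, by (3.2) and the regularity of $p^\delta$, one step increases $\beta=\|\log\tilde p-\log p^\delta\|$ by at most $C(\delta\beta+\delta^2+h)$. The retentions therefore converge with error $O(\delta+h/\delta)$.

### 4.4 Reinsurance and Investment

In this subsection only, enlarge the filtration by an independent Brownian motion $W$. A stock has return $dS=\mu_S\,dt+\sigma_S\,dW$, where $\mu_S$ and $\sigma_S$ are predictable with values in a compact subset of $(0,\infty)$. Insurer $k$ also chooses a predictable position $b_k\in[0,\bar b]$, which adds $b_k\,dS$ to (2.1). The finite limit $\bar b$ is common to both insurers.

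**Theorem 4.7.** *Assume (A), let the treaty be excess-of-loss, and let $\kappa_1=\kappa_2=1$. This game has exactly one equilibrium. In it $b_1=b_2=\bar b$, and the retentions follow $a^*$.*

**Proof.** *Step 1: existence.* The recursion commutes with translations, so $p^*$ and $a^*$ depend on $x$ only through $x_1-x_2$. Put $R=X_1-X_2$ and $b=b_1-b_2$. If $b=0$ and the retentions follow $a^*$, then $M_k=p_k^*(t,R,\alpha)$ has finite variation. Consequently,

$$
\mathbb E\Big[M_k(T)\int_0^T\phi\,dS\Big]=\mathbb E\int_0^TM_k\,\phi\,\mu_S\,ds
$$

for bounded predictable $\phi$. Together with the proof of Theorem 4.5, this shows that such a pair is an equilibrium exactly when $b_1=b_2=\bar b$.

*Step 2: comparison on a short interval.* Take any equilibrium. Suppose that $b=0$ and the retentions follow $a^*$ after time $t_0$, as is vacuously true for $t_0=T$. We extend this to $I=[(t_0-\tau)^+,t_0]$, with $\tau\le1$ independent of $t_0$.

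Let $\varepsilon$ be the essential supremum of the retention error on $I$, and let

$$
\Pi^2=\sup_{t\in I}\Big\|\mathbb E_t\int_t^{t_0}b^2\,ds\Big\|.
$$

Fix $t\in I$. Put $F=\int_t^{t_0}b\,dS$, $\bar F=\sup_{t\le s\le t_0}|\int_t^sb\,dS|$ and $n=N(t_0)-N(t)$. Both $n$ and $\bar F$ have bounded conditional exponential moments. Since $\mathbb E_t(\int_t^{t_0}b^2ds)^2\le2\Pi^4$, the Burkholder–Davis–Gundy inequality gives $\mathbb E_t\bar F^4\le C\Pi^4$.

Let $R^*$ start from $R(t)$ at time $t$ and follow $a^*$ without investment. Define

$$
P_k=p_k^*(t,R(t),\alpha(t)),\qquad Y_k(s)=\frac{p_k^*(s,R^*(s),\alpha(s))}{P_k},\qquad F_k=\int_t^{t_0}\frac{b(s)}{Y_k(s-)}\,dS(s),
$$

and let $\Delta=R(t_0)-R^*(t_0)$. Each $Y_k$ is a martingale, and $\log Y_k$ has total variation at most $C(\tau+n)$. Gronwall's inequality and integration by parts give

$$
|\Delta-F|\le\chi(\varepsilon+\bar F),\qquad|F_k-F|\le2\chi\bar F,\qquad\chi:=e^{C(\tau+n)}-1.\tag{4.5}
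$$

Here $\mathbb E_t\chi^q\le C_q\tau$ for $q\ge1$. By regularity,

$$
\frac{M_1(t_0)}{P_1}=Y_1(t_0)-\omega_1\Delta,\qquad\frac{M_2(t_0)}{P_2}=Y_2(t_0)+\omega_2\Delta,\tag{4.6}
$$

with $\omega_k>0$ and $|\log\omega_k|\le C(1+n+\bar F)$.

*Step 3: both errors vanish.* Each insurer may move its position any predictable fraction of the way toward its rival's. The resulting first-order conditions, after scaling and dominated convergence, give

$$
\mathbb E_t[M_1(t_0)F_1]\ge0\ge\mathbb E_t[M_2(t_0)F_2].
$$

On the other hand, $\mathbb E_t[Y_k(t_0)F_k]=\mathbb E_t\int_t^{t_0}b\mu_S\,ds$ for both $k$. Subtracting and using (4.6), we get $\mathbb E_t[\Delta(\omega_1F_1+\omega_2F_2)]\le0$. By (4.5) and Hölder's inequality,

$$
\mathbb E_t[(\omega_1+\omega_2)F^2]\le C\tau^{1/4}(\varepsilon+\Pi)^2.
$$

The weights $\omega_k$ are bounded below outside $\{n\ge1\}\cup\{\bar F>1\}$, an event of conditional probability $O(\tau)$. So $\mathbb E_tF^2$ satisfies a bound of the same form. Also $\mathbb E_t\int_t^{t_0}b^2ds\le C\,\mathbb E_tF^2+C\tau\Pi^2$. Therefore

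$$
\Pi\le C\tau^{1/8}(\varepsilon+\Pi).
$$

Next, (4.5) and (4.6) give $|M_k(t)/P_k-1|\le C(\Pi+\tau^{1/4}\varepsilon)$, and $M_k(t)/P_k$ is bounded away from zero. The proof of Lemma 4.4 is unaffected by the stock, so

$$
\varepsilon\le C(\Pi+\tau^{1/4}\varepsilon).
$$

For small $\tau$ these two inequalities force $\varepsilon=\Pi=0$. Finitely many such intervals cover $[0,T]$, and Step 1 then identifies the positions. $\square$

## 5. Examples with Two Equilibria

We return to the game of Section 2. In this section claims are bounded, $\bar a$ is at least the largest claim, and retained amounts are linear in the strategies. Lemma 2.1 is therefore an equivalence.

### 5.1 Adding a Season

The examples are built backward in time. Suppose we are given a game, an initial regime, and one equilibrium from each $x\in\mathbb R^2$. We call $p_k(x)=\mathbb E\,w_k(X(T))$ the field of this family, and again write $v_k=-\log p_k$. The game of length zero has field $w$.

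A *$(k,\lambda,\ell)$-season* is defined as follows. The regime is frozen, and insurer $l$ has neither claims nor income. Insurer $k$ has claims of a single size $\bar y$, arriving at rate $\lambda e^{-\ell}$, with $1+\theta_k=e^\ell$ and $c_k=\lambda\bar y$. The two treaties coincide in such a season. In terms of the retained amount $a\in[0,\bar y]$,

$$
dX_k=-a\,(dN-\lambda\,dt).
$$

The size $\bar y$ may be taken as large as needed. Write $\pi_n(\lambda)=e^{-\lambda}\lambda^n/n!$.

**Lemma 5.1.** *Let $x^0,x^1,\dots$ be points that differ only in the $k$th coordinate and satisfy*

$$
0\le x_k^n-x_k^{n+1}\le\bar y,\qquad v_k(x^n)=v_k(x^0)-n\ell.
$$

*Precede the given game by a $(k,\lambda,\ell)$-season. The extended game has an equilibrium from $\sum_n\pi_n(\lambda)x^n$ in which $X(1)=x^{N(1)}$.*

**Proof.** The retained amount

$$
a(t)=\sum_n\pi_n(\lambda(1-t))\big(x_k^{N(t-)+n}-x_k^{N(t-)+n+1}\big)
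$$

lies in $[0,\bar y]$ and produces $X(t)=\sum_n\pi_n(\lambda(1-t))x^{N(t)+n}$. After time $1$, follow the given equilibrium from $X(1)$.

On $[0,1]$, $M_k(t)$ is a continuous deterministic function times $e^{\ell N(t)}$. It is multiplied by $1+\theta_k$ at each claim, so the new season contributes zero to (2.2). Insurer $l$ has no decision in that season. Conditionally on the history up to time $1$, the later contribution is nonpositive for both insurers. $\square$

**Lemma 5.2.** *Suppose that, for some $x_1$, the function $V(z)=v_2(x_1,z)$ is continuous, $V(z)-z$ is bounded, and $V(z_0)>V(z_0')$ for some $z_0<z_0'$. Then adding a suitable $(2,\lambda,1)$-season gives a game with two equilibria from one initial state. The law of $X_2(T)-\kappa_2X_1(T)$ differs between them.*

**Proof.** For $n\ge1$, let $z_n$ be the smallest solution of $V=V(z_0)-n$, and let $z_n'$ be the smallest solution of $V=V(z_0')-n$. Since $V(-\infty)=-\infty$, the intermediate value theorem shows that both sequences decrease and that $z_n'<z_n$ for $n\ge1$. Their increments and their differences are bounded.

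The entire function $\sum_n(z_n'-z_n)\lambda^n/n!$ has a positive constant term, and all its other coefficients are negative. It therefore has a root $\lambda>0$. For this $\lambda$, Lemma 5.1 gives two equilibria from the same point. Their values of $M_2(0)$ are in the ratio $e^{V(z_0)-V(z_0')}\ne1$. $\square$

It remains to produce a marginal utility that somewhere increases with the insurer's own surplus.

### 5.2 Proportional Reinsurance

**Theorem 5.3.** *For any $\kappa_1,\kappa_2\in(0,1]$ there is a proportional game satisfying (A), with one regime and two seasons, that has at least two equilibria.*

**Proof.** Put $\kappa=\kappa_1\kappa_2$ and $U_1'(z)=e^{-z}+e^{-2z}$. The absolute risk aversion of $U_1$ lies in $(1,2)$ and is strictly decreasing. In the last season there is no income, and only insurer 1 has claims. They arrive at rate $\lambda$, with loading $\theta_1=1$. A claim $Y$ equals $\bar y>1$ with probability $\epsilon$ and equals $1$ otherwise.

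*Step 1: the claim distribution.* Let $a(z)$ maximize the strictly concave function

$$
\Phi_z(a)=\mathbb E\,U_1(z-aY)+2a\,\mathbb E[Y]\,U_1'(z),\qquad0\le a\le1.
$$

For $\epsilon=0$, the maximizer is interior and solves $U_1'(z-a)=2U_1'(z)$. Decreasing risk aversion gives $a(1)>a(0)$. Choose $\bar y$ large, then $\epsilon>0$ small, and then $\bar z$, so that

$$
1-\kappa\bar y\,a(1)<\bar z<-\kappa\bar y\,a(0).\tag{5.1}
$$

*Step 2: the last season.* From the relative surplus $z=x_1-\kappa_1x_2$, insurer 1 maximizes $\mathbb E\,U_1(z+\Gamma)$ over its attainable gains $\Gamma$. These form a convex set, weakly compact in $L^2$, with $|\Gamma|\le C(1+N)$. So there is a unique optimal gain $\Gamma^z$, and it gives an equilibrium of the last season. If $z_n\to z$, then $\Gamma^{z_n}$ is a maximizing sequence for the problem at $z$. Strict concavity, applied to midpoints, gives $\Gamma^{z_n}\to\Gamma^z$ in probability.

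Before the first claim, a strategy is a deterministic function $\tilde a(t)$. Conditioning on the number of claims gives, uniformly over strategies,

$$
\mathbb E\,U_1(z+\Gamma)=c(z,\lambda)+\lambda\int_0^1\Phi_z(\tilde a(t))\,dt+O(\lambda^2),
$$

where $c(z,\lambda)$ does not depend on the strategy. Hence the optimal $\tilde a$ tends to $a(z)$ in measure as $\lambda\to0$. By (5.1),

$$
P(1+\kappa\Gamma^1<\bar z)=\lambda\epsilon+o(\lambda),\qquad P(\kappa\Gamma^0<\bar z)=o(\lambda).
$$

Fix $\lambda$ so small that the first probability is the larger.

*Step 3: the second utility.* Take $x_1=0$. The terminal relative surplus of insurer 2 is $R_2=-(z+\kappa\Gamma^z)/\kappa_1$, where $z=-\kappa_1x_2$. By Step 2, $P(R_2\le-\bar z/\kappa_1)$ is strictly larger from $x_2=0$ than from $x_2=-1/\kappa_1$. The same is true of $\mathbb E\,\psi(R_2)$ for some smooth nonincreasing $\psi$ that equals $1$ near $-\infty$ and $0$ near $+\infty$.

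Put $U_2'(z)=e^{-z}+\Theta\psi(z)$. This utility satisfies (A), and for large $\Theta$ we have $p_2(0,0)>p_2(0,-1/\kappa_1)$. The function $v_2(0,\cdot)$ is continuous by Step 2 and dominated convergence. It differs from the identity by a bounded amount, because $e^zU_2'(z)$ lies between two positive constants and $|\Gamma^z|\le C(1+N)$. Lemma 5.2 applies. $\square$

### 5.3 Weights Below One

**Theorem 5.4.** *Let $\kappa_1,\kappa_2\in(0,1]$ and $\kappa_1\kappa_2<1$. There is a game satisfying (A), with two regimes and four seasons, that has at least two equilibria under either treaty.*

**Proof.** Write $z_k=x_k-\kappa_kx_l$.

*Step 1: the utilities.* Choose an integer $m$ with $\kappa_k(m-1)>1$ for both $k$. Consider the discrete set

$$
Z_k=\{1-n:n\ge0\}\cup\{\kappa_k(n-1):n\ge0\}.
$$

Take small disjoint intervals around $1-m$ and $\kappa_k(m-1)$ whose closures contain no other point of $Z_k$. Let $\phi_k$ be smooth with positive derivative and equal to the identity outside these intervals. Require that it fix the two centers and that

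$$
\phi_k'(1-m)=\pi_m(1),\qquad\phi_k'(\kappa_k(m-1))=\Theta.
$$

Then $U_k'=e^{-\phi_k}$ satisfies (A). The constant $\Theta$ is chosen in Step 3.

*Step 2: the last two seasons.* In the third season there are no claims and no income. The regime starts at $1$ and moves to the absorbing state $2$ at rate $\log2$. In regime $k$, the fourth season is a $(k,1,1)$-season. Its number of claims $N$ is Poisson with mean $1/e$.

By Lemma 5.1, the equilibrium gain of insurer $k$ in regime $k$ is

$$
\Gamma_k(z_k)=\phi_k^{-1}(s_k(z_k)-N)-z_k,\qquad\text{where}\quad\sum_n\pi_n(1)\,\phi_k^{-1}(s_k(z)-n)=z.
$$

The function $s_k$ is smooth with positive derivative. Each regime has probability $1/2$, so the field at the start of the third season is

$$
p_k(x)=\tfrac12\,\mathbb E\,U_k'\big(z_k+\Gamma_k(z_k)\big)+\tfrac12\,\mathbb E\,U_k'\big(z_k-\kappa_k\Gamma_l(z_l)\big).\tag{5.2}
$$

It has the following three properties.

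(a) Each $v_k$ is $C^1$ and $v_k-z_k$ is bounded. Indeed, $\phi_k(z)-z$, $s_k(z)-z$ and their derivatives are bounded.

(b) The function $v_1$ is strictly increasing in $x_1$. Indeed, $\Gamma_k'>-1$, so the two arguments of $U_1'$ in (5.2) have the positive $x_1$-derivatives $1+\Gamma_1'$ and $1+\kappa_1\kappa_2\Gamma_2'$.

(c) As $x_1\to-\infty$ with $x_2$ fixed, $v_1-z_1$ tends to a limit that does not depend on $x_2$. This follows by dominated convergence, since $|z_1|,|z_2|\to\infty$ and hence $\Gamma_k\to1-N$.

*Step 3: both marginal utilities increase with wealth.* We have $s_k(0)=1$ and $s_k'(0)=1/(2-\pi_m(1))$. On $\{N=m\}$, therefore,

$$
\Gamma_l(0)=1-m,\qquad\Gamma_l'(0)=\frac1{\pi_m(1)(2-\pi_m(1))}-1\ge m!-1>\frac1{\kappa_k}.
$$

Because $\kappa_1\kappa_2<1$, the ray $x_k=\tau(1+\kappa_k)/(1-\kappa_1\kappa_2)$, $\tau>0$, lies in the positive quadrant. On it, $z_1=z_2=\tau$. Differentiate (5.2) along this ray at $\tau=0$. The event $\{N=m\}$ in the second expectation contributes

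$$
\tfrac12P(N=m)\,e^{-\kappa_k(m-1)}\,\Theta\,\big(\kappa_k\Gamma_l'(0)-1\big),
$$

which is a positive multiple of $\Theta$. The other contributions, and $p_k(0)$ itself, do not depend on $\Theta$. Taking $\Theta$ large and then $\tau$ small, we find a point $\bar x$ with positive coordinates such that

$$
v_2(\bar x)<v_2(0),\qquad v_1(\bar x)+\kappa_1\bar x_2<v_1(0).\tag{5.3}
$$

*Step 4: the second season.* Let it be a $(1,\lambda,\ell)$-season. By (a) and (b), the equation $v_1(\xi,x_2)=s$ has a unique solution $\xi(s,x_2)$. This solution is continuous and strictly increasing in $s$, and $\xi-s-\kappa_1x_2$ is bounded. Define $s(x)$ by

$$
\sum_n\pi_n(\lambda)\,\xi(s(x)-n\ell,x_2)=x_1.
$$

Lemma 5.1 gives an equilibrium from each $x$. The second component of its field is

$$
\hat p_2(x)=\sum_n\pi_n(\lambda e^{-\ell})\,p_2\big(\xi(s(x)-n\ell,x_2),x_2\big).\tag{5.4}
$$

The function $s(x)$ is continuous and $s(x)-z_1$ is bounded. Hence $\hat p_2$ is continuous and $\log\hat p_2+z_2$ is bounded.

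To choose the parameters, put

$$
d_n=\xi(v_1(\bar x)-n\ell,\bar x_2)-\xi(v_1(0)-n\ell,0).
$$

Then $d_0=\bar x_1>0$. By (c) and (5.3), as $\ell\to\infty$,

$$
d_n\to v_1(\bar x)-v_1(0)+\kappa_1\bar x_2<0\qquad\text{uniformly in }n\ge1.
$$

So for large $\ell$, the equation $\sum_n\pi_n(\lambda)d_n=0$ has a positive root $\lambda$, which stays bounded as $\ell\to\infty$. With this $\lambda$, there is a single $x_1$ such that $s(x_1,0)=v_1(0)$ and $s(x_1,\bar x_2)=v_1(\bar x)$.

At these two points, the values of $p_2$ in (5.4) are bounded uniformly in $n$ and $\ell$, by (a). Since $\lambda e^{-\ell}\to0$,

$$
\hat p_2(x_1,0)\to p_2(0),\qquad\hat p_2(x_1,\bar x_2)\to p_2(\bar x).
$$

By (5.3), $\hat p_2(x_1,\bar x_2)>\hat p_2(x_1,0)$ for large $\ell$. Lemma 5.2 now supplies the first season. Claims have a single size within each season and regime, so the example serves for both treaties. $\square$

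Theorems 4.5, 5.3 and 5.4 together answer the question of the introduction.

**Theorem 5.5.** *Fix a treaty type and weights $\kappa_1,\kappa_2\in(0,1]$. The game of Section 2 has exactly one equilibrium for all data satisfying (A) if and only if the treaty is excess-of-loss and $\kappa_1=\kappa_2=1$.*

## 6. Concluding Remarks

With general utilities, the two treaties lead to different theories. Excess-of-loss reinsurance with weights at or sufficiently near one determines a single open-loop equilibrium, which can be computed without solving stage games. For any fixed weights other than $(1,1)$, or for proportional treaties, an approximation theorem covering all data needs a selection rule or must approximate a set of equilibria.

Three questions remain open. The examples use seasonal coefficients and specially constructed utilities, and we do not know whether multiplicity occurs with time-independent coefficients. We have not proved existence for all data when the weights are far from one or the treaty is proportional. Finally, the equilibrium of Theorem 4.5 has a feedback representation, but we make no claim about the game in which a deviating insurer anticipates its rival's feedback response.
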